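\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newcommand{\cP}{{\mathscr P}}
\newcommand{\cX}{{\mathscr X}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\He}{H^{({\rm e})}}
\newcommand{\Hm}{H^{({\rm m})}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Curvature pinching and sharp gap theorems for\\
statistical equivalence to probability simplexes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nagaoka showed that a statistical model on a finite set is statistically
equivalent to a probability simplex exactly when it is both an exponential
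family and a mixture family. We study what remains true when flatness is
replaced by a curvature bound. A connected model whose exponential connection
is complete, and whose exponential and mixture embedding curvatures are at most
$\eps\le 1/20$, is diffeomorphic to an open simplex with metric distortion
$O(\eps^2)$ and lies within Le~Cam distance $O(\eps)$ of it. Both orders are
optimal, and the constants depend neither on the dimension nor on the finite
sample space. We also determine, for every $\alpha$, how curved a maximal
$\alpha$-family must be if it is not equivalent to a simplex. For $-1<\alpha<1/2$
and $1<\alpha<2$ the curvature must be unbounded. For exponential families the
supremum of the mixture curvature must be at least $1$, with equality exactly for
the Hardy--Weinberg and two-way independence models, up to equivalence. For all
other $\alpha$ there is no gap.
\end{abstract}

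\section{An introductory example}

Let $\cX=\{0,1,2\}$, fix $0<\eta<1$, and consider the output distributions of the
binary erasure channel,
\begin{equation}
p_r=\bigl((1-\eta)r,\ (1-\eta)(1-r),\ \eta\bigr),\qquad 0<r<1 .
\label{erasure}
\end{equation}
They form a mixture family. They do not form an exponential family, since Efron's
curvature \cite{Efron} equals $\sqrt{\eta/(1-\eta)}$ at every point. Nor is the
model statistically equivalent to the simplex $\{(r,1-r)\}$, since an erased
symbol cannot be restored. When $\eta$ is small, however, the curvature is small
and the equivalence nearly holds.

Now fix $0<a<1$ and $w>0$, and consider the exponential family
\[
p_\theta\propto\bigl(1,\ w\exp(a\theta),\ \exp\theta\bigr),\qquad \theta\in\bR .
\]
For small $w$ this model is also uniformly close to a simplex, so one might
expect its mixture curvature to be small. In fact the square of that curvature,
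averaged over the mean parameter, is exactly $1$ for all $a$ and $w$; see
\eqref{average} below.

We shall show that both phenomena occur in every dimension. Small curvatures
force a complete model to be nearly a simplex. For exponential families, and for
certain other $\alpha$-families, they force it to be exactly a simplex.

\section{Statement of the main results}

Let $\cP(\cX)$ be the set of strictly positive probability distributions on a
finite set $\cX$, and put $\cP_d:=\cP(\{0,\dots,d\})$. By a {\it model} we mean a
connected smooth submanifold $M$ of $\cP(\cX)$ of dimension $d\ge1$. A
{\it Markov map} sends each input distribution of a fixed channel to its output
distribution. Two models are {\it statistically equivalent}, written $M\simeq N$,
if some pair of Markov maps restricts to mutually inverse bijections between
them.

A $1$-family, or {\it exponential family}, is a model
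$\{p_\theta\propto w\exp(\sum_i\theta^iF_i)\mid\theta\in\bR^d\}$. For
$\alpha\ne1$, an {\it $\alpha$-family} is a model
\begin{equation}
\{\,p\propto\ell^{\,k}\mid \ell\in Z,\ \ell>0\,\},\qquad k=\frac{2}{1-\alpha},
\label{alphafamily}
\end{equation}
where $Z$ is a linear subspace of $\bR^{\cX}$. The $(-1)$-families are the
{\it mixture families}. As in \cite{Nagaoka}, all these families are thus maximal
by definition. The theorem of \cite{Nagaoka} says that $M\simeq\cP_d$ if and only
if $M$ is an $\alpha$-family for two different values of $\alpha$.

For $p\in M$ let $\ip fg=E[fg]=\sum_xp(x)f(x)g(x)$ and $\|f\|^2=\ip ff$. We identify a
tangent vector with its score, so that the tangent space $T_p$ is spanned by the
functions $\partial_i\log p$ and $\|\cdot\|$ is the Fisher norm. Let
$V_p:=\bR1\oplus T_p$, let $P$ be the orthogonal projection of $\bR^{\cX}$ onto
$V_p$, and let $Q:=I-P$. The {\it $\alpha$-embedding curvature} \cite{Amari,AN} is
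\[
H^{(\alpha)}(\partial_i,\partial_j)
=Q\Bigl(\partial_i\partial_j\log p+\frac{1-\alpha}2\,\partial_i\log p\;\partial_j\log p\Bigr).
\]
It vanishes on $\alpha$-families. We write $\He=H^{(1)}$ and $\Hm=H^{(-1)}$. Then
\begin{equation}
H^{(\alpha)}=\He+\frac{1-\alpha}{2}K,\qquad\text{where }K(u,v):=Q(uv).
\label{HK}
\end{equation}
Taking suprema over all $p\in M$ and all unit vectors $v\in T_p$, define
\[
\gamma_\alpha(M):=\sup\|H^{(\alpha)}(v,v)\|,\qquad \kappa(M):=\sup\|K(v,v)\| .
\]
For $d=1$, $\gamma_1$ is the supremum of Efron's curvature.

A small open piece of a simplex has no curvature, so a substitute for maximality
is needed. We call $M$ {\it e-complete} if the geodesics of the exponential
connection induced on $M$ exist for all time. All exponential families and all
mixture families are e-complete.

\begin{theorem}\label{th1}
There is an absolute constant $C$ with the following property. Let
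$M\subset\cP(\cX)$ be an e-complete model of dimension $d$ with
\[
\eps:=\max\{\gamma_1(M),\gamma_{-1}(M)\}\le 1/20 .
\]
Then there are a diffeomorphism $\lambda:M\to\cP_d$ and Markov maps $\Gamma$, from
$\cX$ to $\{0,\dots,d\}$, and $\Delta$, in the opposite direction, such that
$\Gamma\circ\Delta={\rm id}$ and, for all $p\in M$ and $v\in T_p$,
\begin{itemize}
\item[(i)] $(1-60\eps^2)\|v\|\le\|{\rm d}\lambda(v)\|\le(1+60\eps^2)\|v\|$ in the Fisher norms,
\item[(ii)] $\|\Gamma(p)-\lambda(p)\|_1\le C\eps^2$,
\item[(iii)] $\|\Delta(\lambda(p))-p\|_1\le C\eps$.
\end{itemize}
None of the three powers of $\eps$ can be increased.
\end{theorem}

Here $\|\cdot\|_1$ is the $\ell^1$ norm. By (ii) and (iii), the Le~Cam distance
\cite{LeCam} between $\cP_d$ and the model $M$, parametrized by $\lambda$, is
$O(\eps)$. The case $\eps=0$ contains the implication (ii) $\Rightarrow$ (i) of
\cite[Theorem~1]{Nagaoka}. Any two values $\alpha\ne\beta$ may be used in place of
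$\pm1$, because \eqref{HK} gives
$\eps\le\frac{2+|\alpha|+|\beta|}{|\alpha-\beta|}\max\{\gamma_\alpha,\gamma_\beta\}$.

In the second theorem one flatness condition is kept exact. An $\alpha$-family
has $\gamma_\beta=\frac12|\alpha-\beta|\,\kappa$ for every $\beta\ne\alpha$, so $\kappa$
measures all its other curvatures.

\begin{theorem}\label{th2}
Let $M\subset\cP(\cX)$ be an $\alpha$-family of dimension $d$.
\begin{itemize}
\item[(i)] Let $-1<\alpha<1/2$ or $1<\alpha<2$. Then $M\simeq\cP_d$ if and only if
$\kappa(M)<\infty$.
\item[(ii)] Let $\alpha=1$. Then $M\simeq\cP_d$ if and only if $\kappa(M)<1$.
Moreover, $\kappa(M)=1$ if and only if $M$ is statistically equivalent to the
Hardy--Weinberg model $\{r\otimes r\mid r\in\cP_d\}$ or to an independence model
$\{r\otimes r'\mid r\in\cP_{d_1},\,r'\in\cP_{d_2}\}$ with $d_1,d_2\ge1$.
\item[(iii)] For every other $\alpha$ there are one-dimensional $\alpha$-families
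with arbitrarily small $\kappa$ which are not equivalent to a simplex.
\end{itemize}
\end{theorem}

\begin{remark}
Doubly autoparallel submanifolds of the simplex were also classified by Ohara and
Ishi \cite{OI}. Ueno \cite{Ueno} extended the classification to doubly totally
umbilical submanifolds, which are pieces of erasure-type models like
\eqref{erasure}. These results assume exact equations for the curvatures.
Theorem~\ref{th2}\,(ii) is patterned after the theorem of Ros \cite{Ros} on
holomorphically pinched compact K\"ahler submanifolds of projective space, where
the Veronese and Segre embeddings occur in the borderline case. A general
exponential family does not come from a smooth projective variety, and our proof
does not use that theorem.
\end{remark}

\section{Some facts about the embedding curvatures}
\label{facts}

We extend $H^{(\alpha)}$ to $V_p\times V_p$ by letting it vanish when an argument
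is constant. Then \eqref{HK} remains valid. Polarization and the parallelogram law
give
\begin{equation}
\|H^{(\alpha)}(u,v)\|\le\gamma_\alpha\|u\|\|v\|,\qquad
\|K(u,v)\|\le\kappa\|u\|\|v\|\qquad(u,v\in V_p).
\label{bilinear}
\end{equation}

Let $p(s)$ be a curve in $M$ with score $v=(\log p)'$, and let $z(s)\in V_{p(s)}$
be smooth. Writing $z$ as a combination of $1$ and the $\partial_i\log p$, we see
that $Qz'=\He(v,z)$. Hence, with $Dz:=P(z'+vz/2)$,
\begin{equation}
z'=Dz-\tfrac12vz+H^{(0)}(v,z),\qquad
(\sqrt p\,z)'=\sqrt p\,\bigl(Dz+H^{(0)}(v,z)\bigr).
\label{derivative}
\end{equation}
In particular $\ip{z_1}{z_2}'=\ip{Dz_1}{z_2}+\ip{z_1}{Dz_2}$.

The numbers $\gamma_\alpha$ and $\kappa$ are invariant under statistical
equivalence. Indeed, a Markov map $\Gamma$ giving an equivalence preserves
relative entropy on $M$. The equality case of the log-sum inequality then gives
$p(x)/q(x)=\Gamma(p)(y)/\Gamma(q)(y)$ for $p,q\in M$ whenever the channel can send
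$x$ to $y$. So the derivatives of the log-likelihood have the same joint law in
the two models. In particular, $M\simeq\cP_d$ implies $\kappa(M)=0$. We may also
freely merge points of $\cX$ whose probabilities are proportional throughout $M$.

An exponential family is e-complete because its natural parameter is e-affine and
ranges over $\bR^d$. On a mixture family, the gradient of $\sum p\log p$ with
respect to the mixture parameter is an e-affine coordinate system \cite{AN}. It
also ranges over $\bR^d$, because $\sum p\log p$ minus any linear function attains
its minimum over the closure of $M$ at a strictly positive $p$.

\section{Peaks of the third moment}

In this section we assume $\eps\le1/20$, but not completeness. Thus
$\kappa\le2\eps$ and $\gamma_0\le\eps$. Put
\[
\delta:=16\eps^2\le1/25,\qquad g:=35\eps^2\le 7/80 .
\]
Constants in $O(\cdot)$ are absolute in this section and in the proof of the
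estimates of Theorem~\ref{th1}. We write $|\cdot|$ for the unweighted Euclidean
norm and for the corresponding operator norm.

For $u,v\in V_p$ let $u\circ v:=P(uv)$. Then $\ip{u\circ v}{z}=E[uvz]$ is symmetric in
$u,v,z\in V_p$. Let $c(u):=E[u^3]$. A {\it peak} at $p$ is a local maximum point $e$
of $c$ on the unit sphere of $V_p$ such that $t:=c(e)>0$. Lagrange's condition and
$\ip{e\circ e}1=1$ give
\begin{equation}
e\circ e=te,\qquad y:=\ip e1=1/t\in(0,1].
\label{peak}
\end{equation}
For the simplex, the peaks are the normalized indicators of the points, and the
numbers $y^2$ are the probabilities of the points. We shall recover the outcomes of
a general model in the same way.

\begin{remark}
Maximizing a cubic form on a sphere is a familiar device in submanifold geometry
\cite{Ejiri}, for statistical structures \cite{Opozda}, and in tensor
decomposition \cite{AGHKT}. For $\eps=0$, Lemmas~\ref{count} and \ref{sets} reduce
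to the fact used in \cite{Nagaoka} that a unital subalgebra of $\bR^{\cX}$ comes from
a partition. A dimension-free stability theorem for algebras, in operator norms
rather than in the Fisher norm, is due to Kitaev \cite{Kitaev}.
\end{remark}

\begin{lemma}\label{count}
At each $p\in M$ there are exactly $d+1$ peaks $e_0,\dots,e_d$. They are
nondegenerate local maxima and satisfy
\begin{align}
\|e_i\circ z\|&\le\delta y_i\|z\|&&(z\in V_p,\ z\perp e_i),\label{small}\\
|\ip{e_i}{e_j}|&\le2\delta y_iy_j&&(i\ne j).\label{angle}
\end{align}
Moreover $Y:=\sum_iy_i^2\le25/23$, and their Gram matrix $G$ satisfies $|G-I|\le g$.
\end{lemma}

\begin{proof}
Let $e$ be a peak. The symmetric operator $z\mapsto e\circ z$ preserves the
orthogonal complement of $e$ in $V_p$. Let $z$ be a unit eigenvector there, with
eigenvalue $r$. The second derivative of $c(e\cos s+z\sin s)$ at $0$ is $6r-3t$, so
$r\le t/2$. Computing $E[e^2z^2]$ in two ways gives
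\[
r^2+\|K(e,z)\|^2=tr+\ip{K(e,e)}{K(z,z)} .
\]
Hence $|r|(t-r)\le8\eps^2$, and $|r|\le\delta y$. This proves \eqref{small}. It also
proves nondegeneracy, since $\delta y<t/2$.

Let $e_i,e_j$ be distinct peaks with $t_j\ge t_i$, and put $b=\ip{e_i}{e_j}$. As $c$ is
odd, $|b|<1$. We have $t_jb=\ip{e_i\circ e_j}{e_j}$. Decomposing $e_j$ along $e_i$ and its
complement, we get
\[
t_j|b|\le t_ib^2+\delta y_i(1-b^2)\le t_jb^2+\delta y_i(1-b^2).
\]
Therefore $t_j|b|\le\delta y_i(1+|b|)$, which gives \eqref{angle}.

For any finite set of peaks, \eqref{angle} gives
\[
Y^2=\Bigl\langle\sum_iy_ie_i,1\Bigr\rangle^2\le\Bigl\|\sum_iy_ie_i\Bigr\|^2\le Y+2\delta Y^2 .
\]
Thus $Y\le25/23$ and $|G-I|\le2\delta Y\le g$. In particular the peaks are linearly
independent, so there are at most $d+1$ of them.

Suppose that there are fewer, and let $U\ne0$ be the orthogonal complement of all
of them in $V_p$. Let $z$ maximize $c$ on the unit sphere of $U$. Then $c(z)\ge0$, and
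the component of $z\circ z$ in $U$ is $c(z)z$. By \eqref{small},
$|\ip{z\circ z}{e_i}|\le\delta y_i$, so the other component has squared norm at most
$\delta^2Y/(1-g)\le2\delta^2$. Since $\|z\circ z\|\ge\ip{z\circ z}1=1$, we get $c(z)>0.9$.

Now maximize $c$ on the compact set of unit vectors $u\in V_p$ with
$\ip u{e_i}\le y_i/2$ for all $i$. This set contains $z$, so a maximizer $u$ has
$c(u)>0.9$. The spherical gradient of $c/3$ at $u$ is $\xi=u\circ u-c(u)u$. If
$\ip u{e_i}=y_i/2$, then
\[
\ip\xi{e_i}\le t_iy_i^2/4+\delta y_i-0.45\,y_i<0 .
\]
Thus, if any constraint were active, $\xi$ would be nonzero, and moving in its
direction would increase $c$ without violating a constraint. So no constraint is
active, and $u$ is a peak different from every $e_i$. This is a contradiction.
\end{proof}

Given an ordering of the peaks at $p$, define $F_p:\bR^{d+1}\to\bR^{\cX}$ by
\[
F_pa:=\sqrt p\,\sum_ia_ie_i,\qquad\text{so that }F_p^*F_p=G .
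\]
The next lemma shows that the peaks live essentially on disjoint sets.

\begin{lemma}\label{sets}
At each $p\in M$ there are disjoint sets $C_0,\dots,C_d\subset\cX$ such that the
functions $w_i:=1_{C_i}\sqrt p\,e_i$ are nonnegative, $1/2\le|w_i|^2\le 1$ and
$|w_i|^2=1-O(\eps^2)$. The map $Wa:=\sum_ia_iw_i$ satisfies
\begin{equation}
|W^*F_p-I|=O(\eps^2),\qquad|W-F_p|=O(\eps).
\label{WF}
\end{equation}
\end{lemma}

\begin{proof}
Put $h_i=y_ie_i$. By \eqref{peak}, $h_i^2-h_i=y_i^2K(e_i,e_i)$. This function is
orthogonal to $V_p$ and has norm at most $2\eps y_i^2$. By \eqref{bilinear},
\eqref{small} and \eqref{angle},
\begin{align}
\|e_iz\|&\le(\delta+2\eps)\|z\|\le3\eps\|z\|&&(z\in V_p,\ z\perp e_i),\label{prod1}\\
\|e_ie_j\|^2&=t_it_j\ip{e_i}{e_j}+\ip{K(e_i,e_i)}{K(e_j,e_j)}\le36\eps^2&&(i\ne j).\label{prod2}
\end{align}
Let $B_i=\{h_i>1/2\}$, $S_i=B_i\cap\bigcup_{j\ne i}B_j$ and $C_i=B_i\setminus S_i$. Since
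$1_{B_j}\le4h_j^2$, \eqref{prod2} gives
\[
E[1_{S_i}e_i^2]\le144\eps^2Y,\qquad p(S_i)\le4y_i^2E[1_{S_i}e_i^2]=O(\eps^2y_i^2).
\]
Outside $B_i$ we have $|h_i|\le2|h_i^2-h_i|$, so $E[1_{B_i^c}e_i^2]\le16\eps^2$. Therefore
$m_i:=1-|w_i|^2\le173\eps^2<1/2$.

Let $z\in V_p$ be orthogonal to $e_i$. By \eqref{prod1} and the Schwarz inequality,
$|E[1_{S_i}e_iz]|=O(\eps^2y_i)\|z\|$. Next write
\[
1_{B_i^c}h_i=(h_i-h_i^2)+\varphi_i,\qquad\varphi_i:=h_i^2-1_{B_i}h_i .
\]
Both on $B_i$ and off $B_i$ we have $|\varphi_i|\le2|h_i|\,|h_i^2-h_i|$. Since
$h_i-h_i^2\perp z$,
\[
|E[1_{B_i^c}e_iz]|=|E[\varphi_iz]|/y_i\le2\|h_i^2-h_i\|\,\|e_iz\|\le12\eps^2y_i^2\|z\| .
\]
Decomposing an arbitrary $z\in V_p$ along $e_i$ and its complement, we conclude that
\[
E[1_{C_i}e_iz]=(1-m_i)\ip{e_i}z+O(\eps^2y_i)\|z\| .
\]
Take $z=\sum_ja_je_j$. Since $\sum_iy_i^2\le25/23$, this says
$|W^*F_pa-Ga|=O(\eps^2)|a|$, which proves the first estimate in \eqref{WF}. The
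second follows by expanding $|Wa-F_pa|^2$ and using $|Wa|\le|a|$ and
$|F_pa|^2\le(1+g)|a|^2$.
\end{proof}

By nondegeneracy and the implicit function theorem, each peak at $p$ continues
smoothly to a peak at nearby points. As the number of peaks is constant, all the
nearby peaks arise in this way.

\begin{lemma}\label{motion}
Let $e(s)$ be a smoothly varying peak along a curve with score $v$. Then
\begin{equation}
|2y'-\ip ev|\le12\eps^2y^2\|v\|,\qquad\|De\|\le\delta y\|v\| .
\label{ymotion}
\end{equation}
Consequently $F=F_{p(s)}$ satisfies $|F'|=O(\eps)\|v\|$ and $|F^*F'|=O(\eps^2)\|v\|$.
\end{lemma}

\begin{proof}
Differentiate the identity $E[e^2z]=t\ip ez$, where $z(s)\in V_{p(s)}$ is arbitrary.
By \eqref{derivative}, the derivative of the left side is
\[
-\tfrac12E[e^2vz]+2\ip{De}{e\circ z}+t\ip e{Dz}
+2\ip{K(e,z)}{H^{(0)}(v,e)}+\ip{K(e,e)}{H^{(0)}(v,z)} .
\]
Here $E[e^2vz]=t\ip{e\circ z}v+\ip{K(e,e)}{K(v,z)}$. Using $H^{(0)}-K/2=\He$, we obtain
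\begin{equation}
t'\ip ez+\ip{De}{tz-2e\circ z}=-\tfrac t2\ip{e\circ z}v+\rho,
\label{master}
\end{equation}
where
\[
\rho=\ip{K(e,e)}{\He(v,z)}+2\ip{K(e,z)}{H^{(0)}(v,e)},\qquad|\rho|\le6\eps^2\|v\|\|z\| .
\]
Note that $De\perp e$. With $z=e$, \eqref{master} reads $t'=-\frac12t^2\ip ev+\rho$. As
$y=1/t$, this is the first estimate. With $z=De$, \eqref{master} and \eqref{small}
give $(t-2\delta y)\|De\|\le(\delta/2+6\eps^2)\|v\|$. As $t-2\delta y\ge\frac{23}{25}t$, the
second estimate follows.

Finally,
\[
F'a=\sqrt p\,\sum_ia_iDe_i+\sqrt p\,H^{(0)}\Bigl(v,\sum_ia_ie_i\Bigr).
\]
The first term has Euclidean norm at most $\delta\sqrt Y\,|a|\,\|v\|$. The second has
norm at most $\eps\sqrt{1+g}\,|a|\,\|v\|$ and is orthogonal to the range of $F$.
\end{proof}

\section{Proof of Theorem \ref{th1}}

Let $\hat M$ be the set of points of $M$ together with an ordering of their peaks. It
is a finite covering of $M$. The permutations of $\{0,\dots,d\}$ act on it, freely
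and transitively on each fibre. Define
\[
\lambda:\hat M\to\cP_d,\qquad\lambda_i:=y_i^2/Y .
\]
From now on $y$ denotes the vector $(y_0,\dots,y_d)$.

\smallskip
{\it The metric estimate.}
Let $Jz:=(\ip{e_i}z)_i$ for $z\in V_p$. By Lemma~\ref{count},
$(1-g)\|z\|^2\le|Jz|^2\le(1+g)\|z\|^2$. Since $J1=y$, we have $|Y-1|\le g$. Since a
score $v$ is orthogonal to $1$, the distance from $Jv$ to the line $\bR y$ lies between
$\sqrt{1-g}\,\|v\|$ and $\sqrt{1+g}\,\|v\|$. By \eqref{ymotion},
$|2y'-Jv|\le12\eps^2|y|\,\|v\|$. The Fisher norm of ${\rm d}\lambda(v)$ is
$2|(y/|y|)'|=\dist(2y',\bR y)/|y|$. Hence
\[
1-g-12\eps^2\le\frac{\|{\rm d}\lambda(v)\|}{\|v\|}\le\frac1{1-g}+12\eps^2 .
\]
This proves (i) on $\hat M$. In particular $\lambda$ is a local diffeomorphism.

\smallskip
{\it The map $\lambda$ is a diffeomorphism of $M$.}
Let $\tau(p)=\max_it_i$, the maximum of $c$ on the unit sphere of $V_p$. By
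\eqref{ymotion}, $1/\tau=\min_iy_i$ is $1$-Lipschitz for the Riemannian distance of
$M$. The induced exponential connection $\nabla$ differs from the Levi-Civita
connection by the tensor $-\frac12E[uvz]$, whose norm is at most $\frac94\tau$ by
polarization. Since the exponential connection of $\cP(\cX)$ is flat, the Gauss
equation (see \cite[Propositions~3.6 and 3.7]{Ueno}) for the curvature $R$ of
$\nabla$ reads
\[
\ip{R(u,v)z}{z'}=\ip{\He(v,z)}{\Hm(u,z')}-\ip{\He(u,z)}{\Hm(v,z')} .
\]
So $R$ has norm at most $2\eps^2$. If $\tau(p)\le\tau_0$, then $\tau\le2\tau_0$ within
distance $1/(2\tau_0)$ of $p$, and the Proposition in the Appendix applies with
$L=5\tau_0$. It shows that the ball of radius $1/(80\tau_0)$ about $p$ has compact
closure in $M$.

Consider a piecewise smooth path $[0,1]\to\cP_d$ and a lift of it to $\hat M$ defined
on $[0,s_0)$. By (i) the lift has finite length. The function $\tau$ is bounded on
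it, because the $\lambda_i$ are bounded below. Thus a tail of its projection to $M$
lies in a compact set and converges. The lift then converges too, and can be
continued. So every such path lifts, and $\lambda$ restricts to a covering map on
each component $\hat M_0$ of $\hat M$. Since $\cP_d$ is simply connected,
$\lambda:\hat M_0\to\cP_d$ is a diffeomorphism.

Suppose that a permutation sends one point of $\hat M_0$ into $\hat M_0$. Then it
preserves $\hat M_0$. It commutes with $\lambda$, so it fixes the unique point of
$\hat M_0$ over the uniform distribution. As the action is free, it is the
identity. Therefore the covering $\hat M_0\to M$ is one-to-one, and we identify
$\hat M_0$ with $M$.

\smallskip
{\it The two Markov maps.}
Fix $p_0\in M$, put $F_0=F_{p_0}$, and apply Lemma~\ref{sets} at $p_0$. Enlarge the sets
$C_i$ to a partition $\{A_i\}$ of $\cX$, let $q_i:=w_i^2/|w_i|^2$, and define
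\[
\Gamma(p):=(p(A_0),\dots,p(A_d)),\qquad\Delta(r):=\sum_ir_iq_i .
\]
Clearly $\Gamma\circ\Delta={\rm id}$.

Any two points of $\cP_d$ are joined by a path of Fisher length at most $\pi$. By
(i), any $p\in M$ is joined to $p_0$ by a path of length at most $4$. Integrating
Lemma~\ref{motion} along it gives $|F_p-F_0|=O(\eps)$, and then
\[
F_0^*(F_p-F_0)=\int\bigl((F_0-F)^*F'+F^*F'\bigr)\,ds=O(\eps^2).
\]
Together with \eqref{WF} this yields $|W-F_p|=O(\eps)$ and
\[
W^*F_p=W^*F_0+F_0^*(F_p-F_0)+(W-F_0)^*(F_p-F_0)=I+O(\eps^2).
\]
Since $1\in V_p$, we have $\sqrt p=F_pa$ with $a=G^{-1}y$, and
$|a-\sqrt\lambda|=O(\eps^2)$, where $\lambda=\lambda(p)$. Hence
\begin{equation}
|W^*\sqrt p-\sqrt\lambda|=O(\eps^2),\qquad|\sqrt p-W\sqrt\lambda|=O(\eps).
\label{final}
\end{equation}
Put $b=W^*\sqrt p$. The Schwarz inequality gives $b_i^2\le p(A_i)$, so
\[
\|\Gamma(p)-\lambda\|_1=2\sum_i(\lambda_i-p(A_i))_+\le2\sum_i|\lambda_i-b_i^2|
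\le4|b-\sqrt\lambda|=O(\eps^2).
\]
This is (ii). Also $\sqrt{\Delta(\lambda)}=\sum_i\sqrt{\lambda_i}\,w_i/|w_i|$ is within
$O(\eps^2)$ of $W\sqrt\lambda$. Since $\|p-q\|_1\le2|\sqrt p-\sqrt q|$ for probability
distributions, (iii) follows from \eqref{final}.

\smallskip
{\it Optimality.}
In the model \eqref{erasure}, a unit score $v$ vanishes at the point $2$, and $v^2$
is a multiple of $v$ plus $1_{\{0,1\}}/(1-\eta)$. Hence $\|K(v,v)\|^2=\eta/(1-\eta)$. As
$\Hm=0$, this number is $\eps^2$. The Fisher length of the model is
$\pi\sqrt{1-\eta}$, so every diffeomorphism onto $\cP_1$ stretches some vector by at
least $\sqrt{1+\eps^2}$. Its $\ell^1$ diameter is $2(1-\eta)$, while that of $\cP_1$ is
$2$. Since Markov maps contract $\ell^1$ distances, the supremum of the left side of
(ii) is at least $\eta$.

For (iii), let $f\ne0$ be a smooth function with compact support in $(0,1)$. For
small $\eta$ consider
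\[
p_r=\bigl(r,\ (1-r)/2+\eta f(r),\ (1-r)/2-\eta f(r)\bigr),\qquad0<r<1 .
\]
Near both ends this curve agrees with the one for $\eta=0$, which is equivalent to
$\cP_1$. So it is e-complete, and $\eps$ is at most a constant times $\eta$. Its two
endpoints and a fixed $p_r$ with $f(r)\ne0$ span a triangle of area proportional to
$\eta$. Since $\Delta(\cP_1)$ lies on a line, the supremum of the left side of (iii) is
at least a positive constant times $\eta$. Theorem~\ref{th1} is proved.

\section{Proof of Theorem \ref{th2} for $\alpha\ne1$}

We allow fixed weights $w(x)>0$ in \eqref{alphafamily}, since they can be absorbed
by rescaling the coordinates of $Z$. Thus $p=w\ell^k/S$ with $S=\sum w\ell^k$, all sums
being over $\cX$. We have $V_p=\{z/\ell\mid z\in Z\}$. Its orthogonal complement is
$\{c\ell/p\mid c\in Z^\perp\}$, where $Z^\perp$ is the Euclidean complement of $Z$. By
\eqref{bilinear}, $\kappa$ is the supremum of $\|Q(u^2)\|/\|u\|^2$ over $p\in M$ and
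nonzero $u\in V_p$. If $Z^\perp\neq0$, it follows that
\begin{equation}
\kappa(M)=\sup\frac{S^{1/2}\,\bigl|\sum cz^2/\ell\bigr|}
{\bigl(\sum c^2\ell^{2-k}/w\bigr)^{1/2}\,\sum wz^2\ell^{k-2}},
\label{kappaformula}
\end{equation}
where the supremum is over positive $\ell\in Z$, nonzero $z\in Z$ and nonzero
$c\in Z^\perp$.

\smallskip
{\it Proof of} (i). The two ranges of $\alpha$ correspond to $1<k<4$ and $k<-2$. By
Section~\ref{facts}, it suffices to show that $M\not\simeq\cP_d$ implies
$\kappa=\infty$. Merge the points whose coordinates are proportional on $Z$. Then
$Z^\perp\ne0$, as otherwise $M$ would be a simplex.

The cone $\{\ell\in Z\mid\ell\ge0\}$ is pointed. In the relative interior of each of
its facets exactly one coordinate vanishes, and these facet coordinates span the
dual of $Z$. Some $c\in Z^\perp$ has a nonzero entry at a facet coordinate. Indeed, if
every coordinate is a facet coordinate, any $c\ne0$ will do; otherwise express one
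of the remaining coordinates through the facet coordinates. Call the coordinate in
question $0$. Take $\ell^0$ in the relative interior of its facet and $\zeta\in Z$
with $\zeta(0)=1$. Let $\ell=\ell^0+s\zeta$, where $s\downarrow0$. Then $\ell(0)=s$, and
the other coordinates have positive limits. In the following estimates the
constants depend on $M$.

Let $1<k<4$ and take $z=\zeta$. The numerator of \eqref{kappaformula} is of exact order
$1/s$. The denominator is $O(s^{k-2})$ if $k\le2$, and $O(s^{1-k/2})$ if $k\ge2$. The
quotient is therefore at least a constant times $s^{1-k}$ or $s^{k/2-2}$,
respectively, and tends to infinity.

Let $k<-2$ and take $z=\ell^0=\ell-s\zeta$. Since $c$ annihilates $\ell$ and $\zeta$,
\[
\sum cz^2/\ell=s^2\sum c\zeta^2/\ell=c(0)s+O(s^2).
\]
The denominator is bounded because $z(0)=0$, and $S\ge w(0)s^k$. So the quotient is
at least a constant times $s^{1+k/2}$, which again tends to infinity.

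\smallskip
{\it Proof of} (iii). The remaining values are $0<k\le1$, $-2\le k<0$ and $k\ge4$. Below,
$a+b=1$ and $0<\eta\le1$.

In the first two ranges take $\ell=(a,b,a+b)$ and $w=(1,1,\eta)$. Then $Z^\perp$ is
spanned by $c=(1,1,-1)$. For $z=(z_1,z_2,z_1+z_2)$ the Schwarz inequality gives
\[
\sum cz^2/\ell=\frac{(bz_1-az_2)^2}{ab}
\le ab\,(a^{-k}+b^{-k})\,(z_1^2a^{k-2}+z_2^2b^{k-2}).
\]
Hence $\kappa\le\sqrt\eta\,\sup S^{1/2}ab\,(a^{-k}+b^{-k})$. If $0<k\le1$, then $S\le3$ and
$ab(a^{-k}+b^{-k})\le2$. If $-2\le k<0$, then $Sa^2b^2\le3$ and $a^{-k}+b^{-k}\le2$. In both
cases $\kappa\le2\sqrt{3\eta}$.

For $k\ge4$ take $\ell=(a,b,2a-b,2b-a)$ and $w=(1,1,\eta,\eta)$, so that $1/3<a<2/3$. Here
the constants depend only on $k$. A unit vector $u=z/\ell$ has $|z|=O(1)$. The element
of $V_p$ that agrees with $u^2$ at the first two points differs from it by
$O(\ell(x)^{-2})$ at each of the other two points $x$. These points have probability
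$O(\eta\,\ell(x)^k)$. Since $k\ge4$, we get $\kappa^2=O(\eta)$.

In both examples \eqref{kappaformula} shows that $\kappa>0$, so $M\not\simeq\cP_1$. This
proves (iii).

\begin{remark}
The last example is closed in $\cP(\cX)$ and has $\eps\to0$ as $\eta\to0$, while its
$\ell^1$ diameter stays bounded away from $2$. Thus e-completeness in
Theorem~\ref{th1} cannot be replaced by closedness.
\end{remark}

\section{Proof of Theorem \ref{th2} for $\alpha=1$}

A score of the independence model has the form $v=f(x)+f'(x')$ with $f,f'$ centered.
Then $K(v,v)=2f(x)f'(x')$, whose norm is $2\|f\|\|f'\|\le\|v\|^2$, with equality when
$\|f\|=\|f'\|$. The same formula holds for the Hardy--Weinberg model with $f'=f$. So both
models have $\kappa=1$. It remains to prove that an exponential family with
$\kappa\le1$ is equivalent to one of them or to a simplex.

After merging points with the same sufficient statistic, the sample space is a
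finite set $A$ which affinely spans $\bR^d$, and $p_\theta(a)\propto w(a)\exp(\theta\cdot a)$.
The space $V=V_p$ consists of the affine functions, and
\begin{equation}
\dist(u^2,V)\le\kappa\Var(u)\qquad(u\in V,\ p\in M).
\label{expbound}
\end{equation}
This inequality passes to the exponential family on any face of the convex hull of
$A$. To see this, let $\theta$ tend to infinity in a direction exposing the face, and
discard the points outside the face on the left side.

\begin{lemma}\label{corner}
Suppose $\kappa<\infty$, and take any vertex of the convex hull of $A$ as the origin.
Then there is a basis $b_1,\dots,b_d\in A$ of $\bR^d$ whose coordinate functions $x_i$
take values in $\{0\}\cup[1,\infty)$ on $A$.
\end{lemma}

\begin{proof}
Let $N$ be the nonempty open convex cone of linear functions $\xi$ that are positive
on $A\setminus\{0\}$. First let $\xi\in N$ be injective on $A$. Go through
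$A\setminus\{0\}$ in increasing order of $\xi$, and keep each point that is linearly
independent of the earlier ones. Call the result $B=\{b_1,\dots,b_d\}$ the greedy
basis, and put $A'=A\setminus(B\cup\{0\})$. If $a\in A'$ and $x_i(a)\ne0$, then
$\xi(a)>\xi(b_i)$.

Let $\theta=-s\xi$ with $s\to\infty$. Then $p(a)$ is of exact order $\exp(-s\xi(a))$. After
normalization, the functions $1,x_1,\dots,x_d$ therefore differ by $o(1)$ in norm from
the normalized indicators of $0,b_1,\dots,b_d$. Consequently
\begin{equation}
\|Qf\|=(1-o(1))\|f\|\quad\text{if $f$ vanishes at }0,b_1,\dots,b_d .
\label{vanish}
\end{equation}
Given $a\in A'$ with $x_i(a)\ne0$, choose $j$ with $x_j(a)\ne x_j(b_i)$, and put
$f=x_i(x_j-x_j(b_i))$. Then $f(a)\ne0$ and $Qf=K(x_i,x_j)$. By \eqref{vanish} and
\eqref{bilinear}, $p(a)/(p(b_i)p(b_j))$ remains bounded. Hence
\begin{equation}
\xi(a)\ge\xi(b_i)+\min_j\xi(b_j)\qquad(a\in A',\ x_i(a)\ne0).
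\label{jump}
\end{equation}

For each unordered basis $B\subset A$, let $N_B$ be the set of $\xi\in N$ satisfying
\eqref{jump}. These finitely many sets are closed in $N$ and cover a dense subset, so
they cover $N$. They are disjoint, because $\xi\in N_B$ forces $B$ to be the greedy
basis of every nearby linear function that is injective on $A$. Since $N$ is
connected, $N=N_B$ for a single $B$.

By \eqref{jump}, $N$ is then closed as well as open in the orthant
$\{\xi\mid\xi(b_i)>0\ \forall i\}$, and so equals this orthant. Letting $\xi$ tend to $x_i$
in \eqref{jump} gives $x_i(a)\ge1$.
\end{proof}

Thus the faces through a vertex are cut out by the coordinate subspaces. Each $x_i$
is the affine function that vanishes on a facet, is nonnegative on $A$, and has
least positive value $1$ there. It depends only on that facet, and not on the
vertex. From now on we assume $\kappa\le1$. For $i\ne j$ put
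\[
L_i:=\max\{t\mid tb_i\in A\},\qquad L_{ij}:=\max\{t\mid b_j+tb_i\in A\}.
\]

\begin{lemma}\label{edge}
Each edge either contains exactly two points of $A$, or contains exactly three
equally spaced points and carries the binomial family with two trials. In
particular $L_i\in\{1,2\}$.
\end{lemma}

\begin{proof}
Consider an exponential family on a finite subset of $[0,L]$ containing both
endpoints. Let $g_0$ and $g_1$ be its first and last gaps. Let $f(m)$ be the variance
as a function of the mean, and let $c_3,c_4$ be the third and fourth cumulants. Then
$f'=c_3/f$ and $f''=c_4/f^2-c_3^2/f^3$. For the unit score $v$,
\[
\|K(v,v)\|^2=E[v^4]-1-E[v^3]^2=2+f''(m).
\]
As $f'(0+)=g_0$ and $f'(L-)=-g_1$, we get
\begin{equation}
\frac1L\int_0^L\|K(v,v)\|^2\,dm=2-\frac{g_0+g_1}L .
\label{average}
\end{equation}
If there are at least three points, then $g_0+g_1\le L$, with equality only for three
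points. So $\kappa\le1$ forces three points and $f''\equiv-1$. Then $f(m)=m(L-m)/2$ and
$g_0=g_1=L/2$. A distribution on three given points is determined by its mean and
variance, so the family is binomial.
\end{proof}

\begin{lemma}\label{row}
We have $L_{ij}\in\{0,1\}$. If $L_i=L_{ij}=1$, then $w(0)w(b_i+b_j)=w(b_i)w(b_j)$. Moreover,
\begin{equation}
x_i+\sum_{j\ne i}(L_i-L_{ij})\,x_j\le L_i\qquad\text{on }A .
\label{facet}
\end{equation}
\end{lemma}

\begin{proof}
Restrict to the two-dimensional face spanned by $b_i,b_j$. Take
$p\propto w\exp(\theta x_i)\,\eta^{x_j}$, with $\theta\in\bR$ fixed and $\eta\to0$. Let
$\sigma_0^2(\theta)$ and $\sigma_1^2(\theta)$ be the conditional variances of $x_i$ on the rows
$x_j=0$ and $x_j=1$. Let $u$ be $x_i$ standardized on the first row, and let
$\kappa_0(\theta)$ be the norm of $K(u,u)$ for the family on that row. Let $\omega$ be the
probability of the second row, and put
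\[
z=u\cos\phi+\omega^{-1/2}x_j\sin\phi .
\]
The remaining rows have probability $o(\omega)$, so $\Var(z)\to1$.

Let $h$ be the best affine approximation to $z^2$. By \eqref{expbound}, $\|z^2-h\|$ is
bounded. Looking at the first row, we see that the coefficient of $x_i$ in $h$ is
bounded. The first row contributes at least $\kappa_0^2\cos^4\phi-o(1)$ to $\|z^2-h\|^2$.
On the second row, $\omega^{1/2}(z^2-h)$ equals $2u\cos\phi\sin\phi+o(1)$ up to an additive
constant. Therefore
\[
\kappa_0^2\cos^4\phi+4\cos^2\phi\,\sin^2\phi\;\sigma_1^2/\sigma_0^2\le1\qquad\text{for all }\phi,\theta .
\]
If $L_i=1$, the choice $\phi=\pi/4$ gives $\sigma_1^2\le\sigma_0^2$. If $L_i=2$, then
$\kappa_0=1$, and $\phi\to0$ gives $\sigma_1^2\le\sigma_0^2/2$. The variance is the
$\theta$-derivative of the mean, so $\int\sigma_0^2\,d\theta=L_i$ and
$\int\sigma_1^2\,d\theta=L_{ij}$. In both cases $L_{ij}\le1$, and Lemma~\ref{corner} gives
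$L_{ij}\in\{0,1\}$. If $L_i=L_{ij}=1$, then $\sigma_1\equiv\sigma_0$. The conditional means on the
two rows then coincide, which is the stated relation between the weights.

Finally, the facets through the vertex $L_ib_i$ are the facets $x_j=0$ for $j\ne i$, and
one more, given by an inequality $x_i+\sum_{j\ne i}m_jx_j\le L_i$. Apply
Lemma~\ref{corner} at that vertex. For each $j\ne i$ it shows that this last facet
contains a point of $A$ of the form $b_j+tb_i$. The inequality then gives
$t=L_i-m_j=L_{ij}$, which proves \eqref{facet}.
\end{proof}

Note that $L_{ij}=1$ if and only if $b_i+b_j\in A$, so that $L_{ij}=L_{ji}$. We fix a vertex
and distinguish two cases.

\smallskip
{\it Case 1: all $L_i$ equal $1$.} Write $i\sim j$ if $i=j$ or $L_{ij}=0$. If $i\sim j$ and
$i\sim l$ for distinct $i,j,l$, then \eqref{facet} excludes $b_j+b_l$ from $A$. Hence
$\sim$ is an equivalence relation. By \eqref{facet} and Lemma~\ref{corner}, a point of
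$A$ has at most one nonzero coordinate in each class, and that coordinate equals $1$.

If there is one class, then $A=\{0,b_1,\dots,b_d\}$ and $M\simeq\cP_d$. If there are two,
then $A$ is the product of the vertex sets of two simplexes. The weights factorize by
Lemma~\ref{row}, so we have an independence model.

Suppose that $i,j,l$ lie in three different classes. On the face they span, choose
$\theta$ so that $b_i,b_j,b_l$ each have probability $\eta\,p(0)$. By Lemma~\ref{row}, their
pairwise sums each have probability $\eta^2p(0)$. Their total sum, if present, has
probability of order $\eta^3$. Let $u=x_i+x_j+x_l$ and $\eta\to0$. Then
$\Var(u)=(3+o(1))\eta$. The reasoning for \eqref{vanish} applies to $f=u^2-u$ and gives
$\|Q(u^2)\|^2=(12+o(1))\eta^2$. So $\kappa^2\ge4/3$, which is excluded.

\smallskip
{\it Case 2: some $L_i$ equals $2$.} Let $j\ne i$, and consider the face spanned by
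$b_i,b_j$. If $L_{ij}=0$, then \eqref{facet} shows that its points are $0,b_i,2b_i,b_j$. At
the vertex $b_j$, the point $b_i$ would have coordinates $(1/2,1/2)$, contrary to
Lemma~\ref{corner}. So $L_{ij}=1$. If $L_j=1$, then \eqref{facet} shows that the points of
the face are $0,b_i,2b_i,b_j,b_j+b_i$. At the vertex $b_j$, the row next to the edge
$\{b_j,b_j+b_i\}$ would have length $2$, contrary to Lemma~\ref{row}. So $L_j=2$.

It follows that all $L_j$ equal $2$ and all $L_{jl}$ equal $1$, and \eqref{facet} becomes
$\sum_jx_j\le2$. With $b_0:=0$, Lemmas~\ref{corner} and \ref{edge} now give
$A=\{b_j+b_l\mid0\le j\le l\le d\}$. Every edge is binomial, so
$p(b_j+b_l)=2r_jr_l$ for $j<l$, where $r_j:=p(2b_j)^{1/2}$. Normalization gives
$\sum_jr_j=1$, and every $r\in\cP_d$ occurs as $\theta$ varies. This is the law of an
unordered pair of independent draws from $r$, so $M$ is equivalent to the
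Hardy--Weinberg model. Theorem~\ref{th2} is proved.

\section{Conclusion}

On finite sample spaces, the characterization of probability simplexes by double
flatness is stable among e-complete models, uniformly in the dimension. The
outcomes of the nearby simplex can be read off from the local maxima of a third
moment. For maximal $\alpha$-families, Theorem~\ref{th2} tells exactly how far the
second flatness condition can be relaxed to a uniform curvature bound without losing
exact equivalence. We have not optimized the threshold $1/20$. We also do not know
whether an e-complete model with $\gamma_{-1}$ bounded away from $1$ from below must be
close to a simplex, uniformly in $d$, once $\gamma_1$ is small.

\section*{Appendix}

\begin{proposition}
Let $\nabla$ be a geodesically complete torsion-free connection on a Riemannian
manifold $M$, and let $L\ge1$. Suppose that on the ball of radius $1/L$ about $p$, both
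the curvature of $\nabla$ and its difference from the Levi-Civita connection have
norm at most $L$ as multilinear maps. Then the open ball of radius $1/(16L)$ about $p$
has compact closure.
\end{proposition}

\begin{proof}
Let $r=1/(4L)$, and let $\exp:T_p\to M$ be the exponential map of $\nabla$. A
$\nabla$-parallel field $z$ along a curve $\sigma$ in the given ball satisfies
$|(\log\|z\|)'|\le L\|\sigma'\|$. Take $\sigma(s)=\exp(sv)$ with $\|v\|\le r$ and $0\le s\le1$. As
long as the length travelled is at most $(\log2)/L$, the speed is at most $2r$. Since
$2r<(\log2)/L$, this holds up to $s=1$. So $\sigma$ stays in the ball, and parallel
transport along it changes norms by a factor of at most $2$.

Transport the Jacobi field $s\mapsto({\rm d}\exp)_{sv}(sz)$ back to $T_p$. The result $j(s)$
satisfies $j''=A(s)j$, $j(0)=0$ and $j'(0)=z$, where $\|A(s)\|\le16Lr^2\le1$. Hence
$\|j(1)-z\|\le(\sinh1-1)\|z\|\le\|z\|/2$, and
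\[
\|({\rm d}\exp)_v(z)\|\ge\|z\|/4\qquad(\|v\|\le r).
\]
It follows that every curve from $p$ of length less than $r/4$ lifts through $\exp$ to
a curve from $0$ of length less than $r$. So the open ball of radius $r/4$ lies in the
compact set $\exp\{v\mid\|v\|\le r\}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Efron} B.~Efron, ``Defining the curvature of a statistical problem (with
applications to second order efficiency)'', {\it Ann. Statist.}, 3, 1189--1242, 1975.
\bibitem{Nagaoka} H.~Nagaoka, ``Information-geometrical characterization of
statistical models which are statistically equivalent to probability simplexes'',
arXiv:1701.07736, 2017.
\bibitem{Amari} S.~Amari, {\it Differential-Geometrical Methods in Statistics},
Lecture Notes in Statistics 28, Springer, 1985.
\bibitem{AN} S.~Amari and H.~Nagaoka, {\it Methods of Information Geometry},
AMS \& OUP, 2000.
\bibitem{LeCam} L.~Le~Cam, ``Sufficiency and approximate sufficiency'',
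{\it Ann. Math. Statist.}, 35, 1419--1455, 1964.
\bibitem{OI} A.~Ohara and H.~Ishi, ``Doubly autoparallel structure on the
probability simplex'', arXiv:1711.11456, 2017.
\bibitem{Ueno} R.~Ueno, ``Doubly totally-umbilical statistical submanifolds in the
probability simplex'', arXiv:2606.06395, 2026.
\bibitem{Ros} A.~Ros, ``A characterization of seven compact Kaehler submanifolds by
holomorphic pinching'', {\it Ann. of Math.}, 121, 377--382, 1985.
\bibitem{Ejiri} N.~Ejiri, ``Totally real minimal immersions of $n$-dimensional real
space forms into $n$-dimensional complex space forms'',
{\it Proc. Amer. Math. Soc.}, 84, 243--246, 1982.
\bibitem{Opozda} B.~Opozda, ``A sectional curvature for statistical structures'',
{\it Linear Algebra Appl.}, 497, 134--161, 2016.
\bibitem{AGHKT} A.~Anandkumar, R.~Ge, D.~Hsu, S.~M.~Kakade and M.~Telgarsky,
``Tensor decompositions for learning latent variable models'',
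{\it J. Mach. Learn. Res.}, 15, 2773--2832, 2014.
\bibitem{Kitaev} A.~Kitaev, ``Almost-idempotent quantum channels and approximate
$C^*$-algebras'', arXiv:2405.02434, 2024.
\end{thebibliography}

\end{document}
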